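\documentclass[a4paper]{article}
\usepackage[round]{natbib}
\usepackage{amsmath, amsfonts}
\usepackage{amsthm}
\usepackage[title]{appendix}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}
\newtheorem{proposition}{Proposition}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{On the existence of higher-order Laplace estimators in generalized linear mixed models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\subsubsection*{Summary}
Higher-order Laplace approximations to a log-likelihood are usually computed in order to be maximized. We ask whether they have a maximum, and find that in Poisson and logistic mixed models they often do not. Under a weak condition excluding ties, every approximation of order three or more is unbounded above, whatever the responses and the sample size. At order two we give a necessary and sufficient condition for unboundedness in two-level models, which always holds for binary data with a continuous covariate varying within clusters. For multilevel models, we show that maximizing over a computable subset of the parameter space removes the difficulty.
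\\ \\\textbf{Keywords}: Approximate likelihood; Generalized linear mixed model; Improper posterior; Unbounded likelihood

\section{Introduction}
The likelihood of a generalized linear mixed model is an integral
\begin{equation}
\label{eq:integral}
L(\theta)=\int_{\mathbb{R}^d}\exp\{-g(u;\theta)\}\,du
\end{equation}
over random effects $u$. When the first-order Laplace approximation $\tilde\ell_1$ to $\ell=\log L$ is too crude, terms may be added from the expansion of \citet{Shun1995}. The second-order correction is used in this way by \citet{Lee2001} and \citet{Noh2007}.

\citet{Ogden2021} groups the terms of this expansion to define an order-$k$ approximation $\tilde\ell_k$ for every $k$. For nested random intercept models with cluster sizes $n_1,\ldots,n_d$, she obtains the error rate $\sum_j n_j^{-k}$ by bounding each term of the series. She suggests that the estimator which maximizes $\tilde\ell_k$ should be fully efficient when this sum tends to zero, and notes that a proof would need a bound which is uniform near the true parameter. Later work includes rigorous remainder bounds for a single high-dimensional integral \citep{Katsevich2024,Katsevich2026}, and locally uniform bounds for adaptive quadrature in two-level models \citep{Stringer2022}.

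We ask an earlier question: does $\tilde\ell_k$ have a maximizer? For discrete data $\ell\le0$, so existence theory is concerned with a finite supremum which is not attained, as happens under separation \citep{Albert1984}. \citet{Sterzinger2023} give penalties which ensure existence in logistic mixed models, for any likelihood approximation which is bounded above. There are recent warnings about the global behaviour of other approximations. \citet{Hernandez2026} observes numerically that $\tilde\ell_1$ can rise along a ridge with large variance and very negative intercept, and a recent preprint \citep{Curvature2026} reports inconsistency of adaptive quadrature estimators when the curvature vanishes. We know of no results on the existence of higher-order Laplace estimators.

In Section \ref{sec:main} we show that for $k\ge3$ the profile of $\tilde\ell_k$ tends to $+\infty$ at the exact rate $\sigma^{2k-2}$, where $\sigma$ is the scale of the random effects. The random effects may be nested, crossed or spatial, and the data need not be unusual in any way. The situation resembles that of normal mixtures \citep{Kiefer1956}, except that here the approximation alone creates the singularity.

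In Section \ref{sec:intercept} we treat $k=2$, where the answer depends on the data. We give exact criteria for unboundedness, and an example with no local maximum. We then bound the remainder in multilevel models, with a constant depending only on $k$. This supplies the uniform bound that Ogden asks for, and leads to a restricted estimator which asymptotically maximizes the exact likelihood.

\section{Unbounded approximations to the log-likelihood}
\label{sec:main}
\subsection{The model}
Let $\eta=X\beta+Zu$, with $u\sim N_d(0,\Sigma)$, and write $X_i^T$ and $Z_i^T$ for the rows of $X$ and $Z$. Given $u$, the responses $y_1,\ldots,y_n$ are independent, with negative log-probability
\[h(u;\beta)=\sum_{i=1}^n\{b(\eta_i)-y_i\eta_i+\log y_i!\}\ge0.\]
We take $b(\eta)=e^\eta$ for Poisson responses, or $b(\eta)=\log(1+e^\eta)$ for binary responses. Binomial data are covered by repeating rows. In both cases there are constants $A_r$, with $A_3=A_4=1$, such that
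\begin{equation}
\label{eq:b}
|b^{(r)}|\le A_r b''\quad(r\ge3),\qquad \lim_{\eta\to-\infty}e^{-\eta}b^{(r)}(\eta)=1\quad(r\ge0).
\end{equation}
Except in Section \ref{sec:pairs}, the model has an intercept: $X_i^T\iota=1$ for all $i$, where $\iota=(1,0,\ldots,0)^T$. The function $g$ in \eqref{eq:integral} is $h$ minus the log-density of $u$. It is strongly convex, and we write $\hat u$ for its minimizer and $\hat\eta=X\beta+Z\hat u$.

Until Section \ref{sec:restricted}, the data are fixed, and constants may depend on them.

\subsection{The order-$k$ approximation}
The first-order approximation
\begin{equation}
\label{eq:l1}
\tilde\ell_1=-h(\hat u)-\tfrac12\hat u^T\Sigma^{-1}\hat u-\tfrac12\log\det\{I+\Sigma h''(\hat u)\}
\end{equation}
is never positive. Following \citet{Ogden2021}, let $\tilde\ell_k=\tilde\ell_1+e_1+\ldots+e_{k-1}$, where
\begin{equation}
\label{eq:el}
e_l=e_l(g)=\sum_{(P,Q)}\frac{(-1)^v}{(2m)!}\sum_{j\in\{1,\ldots,d\}^{2m}}\ \prod_{p\in P}g_{j_p}\prod_{q\in Q}g^{j_q}.
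\end{equation}
Subscripts on $g$ denote derivatives at $\hat u$, and superscripts denote entries of the inverse Hessian there. The outer sum is finite. It runs over all $m-v=l$ and all pairs of partitions of $\{1,\ldots,2m\}$ in which $P$ has $v$ blocks of size at least three, $Q$ has $m$ blocks of size two, and the blocks together connect the whole set.

The term $e_l$ is the coefficient of $\varepsilon^l$ in the classical expansion of $\log\int\exp(-g/\varepsilon)$ as $\varepsilon\downarrow0$. If $d=1$, writing $g_r=g^{(r)}(\hat u)$,
\begin{equation}
\label{eq:onedim}
e_1=-\frac{g_4}{8g_2^2}+\frac{5g_3^2}{24g_2^3},\qquad
e_2=-\frac{g_6}{48g_2^3}+\frac{7g_3g_5+4g_4^2}{48g_2^4}-\frac{25g_3^2g_4}{48g_2^5}+\frac{5g_3^4}{16g_2^6}.
\end{equation}

We use three consequences of \eqref{eq:el}.
\begin{enumerate}
\item[(a)] The term $e_l(g)$ is unchanged by adding a constant to $g$, or by an invertible affine change of variable. It is additive over functions of separate variables, and vanishes for quadratics.
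\item[(b)] For $\lambda>0$, $e_l(g/\lambda)=\lambda^le_l(g)$.
\item[(c)] If $G_\sigma''\ge I$, and $G_\sigma\to G$ locally uniformly with all derivatives, then the minimizers converge and $e_l(G_\sigma)\to e_l(G)$.
\end{enumerate}
After substituting $u=\Sigma^{1/2}t$, properties (a) and (c) show that $\tilde\ell_k$ extends continuously to singular $\Sigma$.

\subsection{A limiting integrand}
Consider a Poisson cluster with a random intercept of large variance $\sigma^2$. If its responses are all zero, the integrand is a wide normal density, cut off on one side by an edge of width of order one. The same is true for any other responses, since these only tilt the normal density, and so move its centre. By choosing the fixed intercept we can place the edge close to this centre. Up to a shift, $g$ is then $G_x/\sigma^2$, where
\[G_x(t)=xe^t+t^2/2,\qquad x\ge0.\]
The level-$l$ term is therefore $\sigma^{2l}\gamma_l(x)$, where $\gamma_l(x)=e_l(G_x)$, and we need to know its sign.

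The minimizer of $G_x$ is $-W$, where $We^W=x$. There $g_2=1+W$ and $g_r=W$ for $r\ge3$, so
\begin{equation}
\label{eq:gamma12}
\gamma_1=\frac{W(2W-3)}{24(1+W)^3},\qquad \gamma_2=-\frac{W(1-8W+6W^2)}{48(1+W)^6}.
\end{equation}
The function $\gamma_2$ is negative both for small and for large $x$, so the following lemma cannot be proved by examining those limits.

\begin{lemma}
\label{lem:positive}
For every $l\ge1$, there is an $x>0$ such that $\gamma_l(x)>0$.
\end{lemma}

The integral of $\exp(-G_x/\sigma^2)$ is a Laplace transform of the lognormal distribution, whose first-order approximation is studied by \citet{Asmussen2016}. Our proof uses the link between lognormal cumulants and connected graphs \citep{Mallows1968}. The functions $\gamma_l$ are generating functions for connected multigraphs of excess $l$ \citep{Wright1977,Janson1993}, evaluated on the negative axis.

\subsection{Assumptions}
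We study $\tilde\ell_k(\beta,\sigma)$ along a ray $\Sigma=\sigma^2R$, with $R$ fixed and positive definite. The following condition ensures that the mode can be brought close to just one edge.

\begin{condition}
\label{cond:ties}
For some vector $\alpha$, all the observations $i$ which maximize $\zeta_i=X_i^T\alpha+Z_i^TRZ^Ty$ have the same value of $Z_i$, and this value is not zero.
\end{condition}

Suppose that $Z$ has no zero rows, and that some covariate attains its largest value only once, or only on observations sharing a row of $Z$. Then Condition \ref{cond:ties} holds for every $y$ and $R$: give that covariate a large coefficient in $\alpha$. In the two-level model of Section \ref{sec:twolevel} it also holds, with $\alpha=0$, if the largest cluster total is unique.

\subsection{Approximations of order three and above}
Our main result is proved in Appendix \ref{app:main}, together with Lemma \ref{lem:positive}.

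\begin{theorem}
\label{thm:main}
Let $k\ge3$. Suppose that Condition \ref{cond:ties} holds, or that the model is a two-level random intercept model with equal cluster sizes. Then there are constants $c,C>0$ such that, for all large $\sigma$,
\[c\,\sigma^{2k-2}\le\sup_\beta\tilde\ell_k(\beta,\sigma)\le C\sigma^{2k-2}.\]
Moreover, $\tilde\ell_k(\beta,\sigma)\ge c\,\sigma^{2k-2}$ for all $\beta$ in a ball of fixed radius, whose centre is $O(\sigma^2)$.
\end{theorem}

So $\tilde\ell_k$ has no global maximizer, however large the sample. This is consistent with error bounds at a fixed $\theta$, because the parameter values responsible leave every compact set.

\section{Application to random intercept models}
\label{sec:intercept}
\subsection{The second-order approximation in a two-level model}
\label{sec:twolevel}
In the two-level model, observation $i$ in cluster $j$ has $\eta_i=X_i^T\beta+u_j$, and $\Sigma=\sigma^2I$. Write $n_j$ for the size of cluster $j$, $h_j(u_j)$ for its contribution to $h$, and
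\[S_j=\sum_{i\in j}y_i,\qquad w_j=h_j''(\hat u_j)=\sum_{i\in j}b''(\hat\eta_i),\]
where $i\in j$ means that observation $i$ lies in cluster $j$. The terms $\tilde\ell_1$ and $e_1$ are sums of contributions $\tilde\ell_{1j}$ and $e_{1j}$ from the clusters.

The construction behind Theorem \ref{thm:main} lowers $\tilde\ell_1$ by an amount of order $\sigma^2$. For $k=2$ this matches the order of the gain, and the outcome depends on whether some cluster can avoid the loss.

Call a binary cluster $j$ \emph{splittable} if, for some $\alpha$, exactly $S_j$ of the numbers $X_i^T\alpha$ $(i\in j)$ are positive and the rest are negative. Call a Poisson cluster splittable if $S_j=0$.

\begin{theorem}
\label{thm:second}
In the two-level model, $\tilde\ell_2$ is bounded above if and only if no cluster is splittable. More precisely:
\begin{enumerate}
\item[(i)] If some cluster is splittable, there is a $c>0$ such that, for all large $\sigma$, $\tilde\ell_2(\beta,\sigma)\ge c\,\sigma^2$ for all $\beta$ in a ball of fixed radius, whose centre is $O(\log\sigma)$.
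\item[(ii)] If no cluster is splittable, then $\tilde\ell_2\le4d$. If also the model without random effects has a unique finite maximum likelihood estimate, then $\tilde\ell_2$ attains its supremum over $\beta$ and $\sigma\ge0$.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:main}. Splitting is much weaker than separation: the hyperplane must cut off the right number of observations, but these need not be the successes. A binary cluster is splittable if its responses are all equal. It is also splittable, whatever the responses, if some covariate has no ties within it. So in a logistic model with a continuous covariate varying within clusters, $\tilde\ell_k$ is almost surely unbounded for every $k\ge2$.

By continuity, unboundedness passes to any model which has this two-level model as a limit. This includes models with further crossed or nested effects, and models with random slopes.

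\subsection{An example with no local maximum}
\label{sec:pairs}
One might settle for a local maximum of $\tilde\ell_2$, but there need not be one. Call a pair of binary responses concordant if they are equal.

\begin{proposition}
\label{prop:pairs}
Consider the binary two-level model with clusters of size two and no fixed effects. If at least $90\%$ of the pairs are concordant, then $\tilde\ell_2$ is strictly increasing in $\sigma$ on $(0,\infty)$.
\end{proposition}

In contrast, one discordant pair is enough to make the exact likelihood tend to zero as $\sigma\to\infty$, so that it has a finite maximizer. We have not optimized the figure of $90\%$. This proposition and the next two are proved in Appendix \ref{app:examples}.

\subsection{Multiplicative corrections}
The correction may instead be applied to the likelihood of each cluster, giving
\[\check L_2=\prod_{j=1}^d\exp(\tilde\ell_{1j})\,(1+e_{1j}).\]
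\citet{Raudenbush2000} use corrections of this form, with a different choice of terms. A single cluster can no longer outweigh all the others, but a third of the clusters can. Let $d_0$ be the number of clusters whose responses are all zero or, in the binary case, all one.

\begin{proposition}
\label{prop:mult}
If $d_0>d/3$, then $\check L_2\to\infty$ as $\sigma\to\infty$ with $\beta=0$. For Poisson responses, $\check L_2$ is bounded above if and only if $d_0\le d/3$.
\end{proposition}

\subsection{A multilevel model}
Now let the $d$ clusters be nested in larger clusters at levels $3,\ldots,J$. Every cluster at level $l=2,\ldots,J$ carries an independent $N(0,\sigma_l^2)$ intercept, with $\sigma_2>0$. As in \citet{Ogden2021}, we take $u_j$ to be the sum of all the intercepts acting on the level-2 cluster $j$. The variables discarded can be taken to be normal and independent of $u$, so by (a) this does not change $\tilde\ell_k$. We keep the notation $n_j$, $S_j$, $h_j$ and $w_j$, but $\Sigma$ is no longer diagonal.

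\begin{condition}
\label{cond:M}
The matrix $\Omega=\Sigma^{-1}$ has non-positive off-diagonal entries and non-negative row sums.
\end{condition}

Every multilevel model satisfies Condition \ref{cond:M} \citep[see][]{Martinez1994}. To see this, give each cluster at each level the sum of its own and its ancestors' intercepts. The joint precision matrix of these sums is a weighted graph Laplacian plus a non-negative diagonal matrix, so it has both properties. Both are preserved when a variable is eliminated by a Schur complement.

\begin{proposition}
\label{prop:multilevel}
In a Poisson multilevel model with any number of levels, $\tilde\ell_2$ is bounded above if and only if $S_j\ge1$ for every level-2 cluster $j$.
\end{proposition}

\subsection{Impact on penalized and Bayesian inference}
Let $\pi(\beta,\sigma)$ be a prior density or penalty factor. Suppose that, for all $\beta$ and all $\sigma\ge1$, either
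\begin{itemize}
\item $\log\pi\ge-C(|\beta|^a+\sigma^{2a})$ for some $0<a<k-1$, in the setting of Theorem \ref{thm:main}; or
\item $\log\pi\ge-C(|\beta|^2+\sigma^a)$ for some $0<a<2$, in the setting of Theorem \ref{thm:second}(i), with $k=2$.
\end{itemize}
Then $\tilde\ell_k+\log\pi\to\infty$ uniformly on the balls given by those theorems. So $\pi\exp(\tilde\ell_k)$ has no maximum, and its integral is infinite.

For example, if some cluster is splittable, a normal prior on $\beta$ with a half-Cauchy or exponential prior on $\sigma$ gives an improper second-order posterior, although the exact posterior is proper. The penalty of \citet{Sterzinger2023} is $O(1+|\beta|+\log\sigma)$ for $\sigma\ge1$, so it does not restore existence for these approximations.

\subsection{A restricted estimator}
\label{sec:restricted}
In each of our constructions some weight $w_j$ tends to zero. This can be detected using
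\[\Delta_k(\theta)=\sum_{j=1}^dw_j(\theta)^{-k},\]
which needs only quantities already computed for $\tilde\ell_1$. The next result shows that no other failure is possible.

\begin{theorem}
\label{thm:remainder}
For each $k\ge1$ there are constants $c_k,C_k>0$, depending only on $k$, with the following property. In any random intercept model satisfying Condition \ref{cond:M}, for all data and all $\theta$ with $\Delta_k(\theta)\le c_k$,
\[|\tilde\ell_k(\theta)-\ell(\theta)|\le C_k\Delta_k(\theta).\]
\end{theorem}

This is the rate of \citet{Ogden2021}, now as a bound on the remainder itself, uniform in the parameters and in the number of levels. If all the weights are of order $\lambda$, it is of order $d/\lambda^k$. The bound of \citet{Katsevich2026}, which does not use the cluster structure, is of order $d^{k+1}/\lambda^k$.

Write $\rho_n=\sum_jn_j^{-k}$, and define the restricted parameter set
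\[\Theta_n=\{\theta:\Delta_k(\theta)\le\rho_n^{1/2}\}.\]

\begin{proposition}
\label{prop:efficient}
Suppose that the data come from a multilevel model with a fixed number of levels, a fixed true parameter and uniformly bounded covariates. Suppose that $\rho_n\to0$, and that $\min_jn_j\ge d^\kappa$ for some $\kappa>0$. Let $\mathcal K$ be a compact parameter set on which $\sigma_2>0$. Then
\[\sup_{\theta\in\mathcal K}|\tilde\ell_k(\theta)-\ell(\theta)|=O_p(\rho_n).\]
If the exact maximum likelihood estimator $\hat\theta$ lies in $\mathcal K$ with probability tending to one, and $\tilde\theta$ maximizes $\tilde\ell_k$ over $\Theta_n$ to within $o_p(1)$, then
\[\ell(\hat\theta)-\ell(\tilde\theta)=o_p(1).\]
\end{proposition}

The proofs are in Appendix \ref{app:restricted}. The restricted estimator is therefore efficient whenever $o_p(1)$-maximizers of the exact log-likelihood are efficient, and it requires no knowledge of $\mathcal K$. In this form Ogden's suggestion holds, while Theorems \ref{thm:main} and \ref{thm:second} show that the restriction cannot simply be dropped.

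\begin{appendices}

\section{Proofs of main results}
\label{app:main}

We first deduce Theorem \ref{thm:main} from Lemma \ref{lem:positive}.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Replacing $Z$ by $ZR^{1/2}$, we may take $R=I$. Suppose that Condition \ref{cond:ties} holds, with common row $z$, and adjust the first entry of $\alpha$ so that $\max_i\zeta_i=0$. For $\delta$ in a bounded set, put
\[\beta=\sigma^2\alpha-(\log\sigma^2)\iota+\delta,\qquad u=\sigma^2Z^Ty+t.\]
Then $\eta_i=\sigma^2\zeta_i-\log\sigma^2+X_i^T\delta+Z_i^Tt$. On completing the square, $\sigma^2g$ differs by a constant from
\[\sum_{i=1}^n\sigma^2b(\eta_i)+\tfrac12|t|^2.\]
By \eqref{eq:b}, as $\sigma\to\infty$ this converges with all derivatives, locally uniformly in $(t,\delta)$, to
\begin{equation}
\label{eq:limit}
G(t)=\sum_{i:\zeta_i=0}\exp(X_i^T\delta+Z_i^Tt)+\tfrac12|t|^2.
\end{equation}
So by (b) and (c), $\sigma^{-2l}e_l\to e_l(G)$ for every $l$, uniformly in $\delta$.

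Write $x(\delta)=|z|^2\sum_{i:\zeta_i=0}\exp(X_i^T\delta)$. Then $G(t)$ is $|z|^{-2}G_{x(\delta)}(z^Tt)$ plus a quadratic in the component of $t$ orthogonal to $z$. Hence
\[e_l(G)=|z|^{2l}\gamma_l\{x(\delta)\}.\]
Along multiples of $\iota$, $x(\delta)$ takes every positive value. By Lemma \ref{lem:positive} and continuity, $e_{k-1}(G)$ is bounded below by a positive constant on some ball of values of $\delta$.

In the two-level model with equal cluster sizes, take $\alpha=-(\max_jS_j)\iota$. The limit \eqref{eq:limit} still holds. If $\delta=\delta_1\iota$, then by (a), $e_l(G)$ is $\gamma_l(n_1e^{\delta_1})$ times the number of clusters with the largest total. So again there is such a ball.

On this ball, $e_{k-1}\ge2c\,\sigma^{2k-2}$ for large $\sigma$ and some $c>0$, while $e_l=O(\sigma^{2k-4})$ for $l<k-1$. Comparison with $t=0$ shows that the first two terms of \eqref{eq:l1} are $O(\sigma^2)$. The determinant in \eqref{eq:l1} converges to that of $G''$ at its minimizer. Since $2k-2>2$, the lower bound follows.

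For the upper bound, let $\beta$ be arbitrary, and write $K=Z\{g''(\hat u)\}^{-1}Z^T$. Then
\[|K_{ii'}|\le(K_{ii}K_{i'i'})^{1/2},\qquad K_{ii}\le\sigma^2|Z_i|^2,\qquad\sum_ib''(\hat\eta_i)K_{ii}\le d.\]
For $r\ge3$, the array of $r$th derivatives of $g$ is $\sum_ib^{(r)}(\hat\eta_i)Z_i^{\otimes r}$. By \eqref{eq:b}, the contribution of $(P,Q)$ to \eqref{eq:el} is at most a constant times
\[\prod_{p\in P}\sum_ib''(\hat\eta_i)K_{ii}^{|p|/2}\le\prod_{p\in P}d\,\big(\sigma\max_i|Z_i|\big)^{|p|-2}=O(\sigma^{2l}),\]
uniformly in $\beta$. Since $\tilde\ell_1\le0$, this gives the result.
\end{proof}

To prove Lemma \ref{lem:positive}, we need the Taylor coefficients of $\gamma_l$. Let $\kappa_r(\varepsilon)$ be the $r$th cumulant of $\exp(\varepsilon^{1/2}N)$, where $N\sim N(0,1)$. The $r$th moment of this variable is $\exp(r^2\varepsilon/2)$.

\begin{proposition}
\label{prop:series}
For $l\ge1$ and $0\le x<1/e$, we have $\gamma_l(x)=\sum_{r\ge1}c_r(-x)^r$, where $c_r$ is the coefficient of $\varepsilon^{r+l}$ in $\kappa_r(\varepsilon)/r!$. Moreover,
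\[0\le c_r\le a_r=\frac{(r^2/2)^{r+l}}{r!\,(r+l)!}.\]
\end{proposition}
\begin{proof}
By \eqref{eq:el}, $\gamma_l$ is a polynomial in $W$ and $(1+W)^{-1}$ which vanishes at $W=0$. Both of these functions of $x$ are analytic in $|x|<1/e$, so it is enough to find the derivatives at zero. Let
\[F(x,\varepsilon)=\log\Big\{(2\pi\varepsilon)^{-1/2}\int e^{-G_x(t)/\varepsilon}dt\Big\}=\log E\exp\Big\{-\frac x\varepsilon\exp(\varepsilon^{1/2}N)\Big\}.\]
Then $\gamma_l(x)$ is the coefficient of $\varepsilon^l$ in the expansion of $F$ as $\varepsilon\downarrow0$.

Differentiating the integral $r$ times in $x$ inserts the factor $(-\varepsilon)^{-r}e^{rt}$. Since $G_x''\ge1$, Laplace's method applies to each such integral uniformly in $x\in[0,1]$. So each $\partial_x^rF$ has a uniform expansion in integer powers of $\varepsilon$, with continuous coefficients. Integrating these expansions over $x$ shows that they are the termwise derivatives of the expansion of $F$. At $x=0$ we have $\partial_x^rF=(-\varepsilon)^{-r}\kappa_r(\varepsilon)$, which identifies $c_r$.

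For the bounds, write
\[e^{r^2\varepsilon/2}=e^{r\varepsilon/2}\sum_\Gamma(e^\varepsilon-1)^{|\Gamma|},\]
where $\Gamma$ runs over simple graphs on $\{1,\ldots,r\}$ and $|\Gamma|$ is the number of edges. By the relation between moments and cumulants, $\kappa_r$ is the same sum restricted to connected graphs. Every summand has non-negative Taylor coefficients, so $0\le c_r\le a_r$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:positive}]
By \eqref{eq:gamma12}, $\gamma_1>0$ when $W>3/2$, and $\gamma_2>0$ when $W=1/2$. For larger $l$ we use Proposition \ref{prop:series}, with
\[\frac{a_{r+1}}{a_r}=\frac{r+1}{2(r+l+1)}\Big(1+\frac1r\Big)^{2(r+l)}\le\frac{e^2}2\Big(1+\frac1r\Big)^{2l}.\]

Let $l\ge4$, and take $x=2(l+2)4^{-(l+1)}<1/e$. Then $a_2x/a_1=2$, and
\[\frac{a_3x}{a_2}\le12\Big(\frac9{16}\Big)^{l+2}<0.381,\qquad\frac{a_{r+1}x}{a_r}\le\frac{e^2}4(l+2)\Big(\frac49\Big)^l<0.433\quad(r\ge3).\]
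Since $\kappa_1=e^{\varepsilon/2}$ and $\kappa_2=e^{2\varepsilon}-e^\varepsilon$, we have $c_1=a_1$ and $c_2=(1-2^{-l-2})a_2\ge63a_2/64$. Dropping the non-negative terms with $r=4,6,\ldots$ gives
\[\frac{\gamma_l(x)}{c_1x}\ge-1+\frac{63}{32}-\frac{2\times0.381}{1-0.433^2}>0.\]

Let $l=3$, and take $x=1/25$. We also use
\[\kappa_3=e^{9\varepsilon/2}-3e^{5\varepsilon/2}+2e^{3\varepsilon/2},\qquad\kappa_4=e^{8\varepsilon}-4e^{5\varepsilon}-3e^{4\varepsilon}+12e^{3\varepsilon}-6e^{2\varepsilon}.\]
We find $c_1=1/384$, $c_2/c_1=49.6$, $c_3/c_1<676$ and $c_4/c_1>5590$. Also $a_5/c_1<47400$, and $a_{r+1}x/a_r<0.45$ for $r\ge5$. So
\[\frac{\gamma_3(x)}{c_1x}\ge-1+\frac{49.6}{25}-\frac{676}{25^2}+\frac{5590}{25^3}-\frac{47400}{25^4(1-0.45^2)}>0.1.\qedhere\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:second}]
For cluster $j$ we have $g_2=w_j+\sigma^{-2}$ and $|g_3|,|g_4|\le w_j$, so \eqref{eq:onedim} gives
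\begin{equation}
\label{eq:e1bound}
|e_{1j}|\le\frac{\sigma^2}{3(1+\sigma^2w_j)}.
\end{equation}
The mode satisfies $\hat u_j=\sigma^2\{S_j-\sum_{i\in j}b'(\hat\eta_i)\}$. Let $N_j$ be the number of $i\in j$ with $\hat\eta_i>0$. If $w_j<1/4$, then no $\hat\eta_i$ in the cluster is zero, and
\begin{equation}
\label{eq:integer}
|\sigma^{-2}\hat u_j-(S_j-N_j)|\le2w_j.
\end{equation}
In the binary case this follows from $\min(b',1-b')\le2b''$. In the Poisson case, $N_j=0$ and $b'=b''$.

(i) In the binary case, by exchanging successes and failures, we may assume that a splittable cluster has $S_j<n_j$. Take $\alpha$ which splits it, and scale $\alpha$ so that distinct values of $X_i^T\alpha$, over the whole sample, differ by more than $2$. Then shift the intercept so that the largest of the negative values in this cluster moves to $-1$. In the Poisson case, take $\alpha=-\iota$.

Now every $X_i^T\alpha$ is either at most $-1$ or greater than $1$. Let $P_j$ be the number in cluster $j$ which are greater than $1$. For $\delta$ in a bounded set, put
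\[\beta=(\log\sigma^2)\alpha+\delta,\qquad x_j=\sum_{i\in j:\,X_i^T\alpha=-1}\exp(X_i^T\delta).\]
Our chosen cluster has $P_j=S_j$ and $x_j>0$. Since $h_j(0)=O(\log\sigma)$, we have $\hat u_j^2\le2\sigma^2h_j(0)=O(\sigma^2\log\sigma)$. The weights are bounded, since $w_j\le n_j/4$ in the binary case and $w_j=S_j-\sigma^{-2}\hat u_j$ in the Poisson case. So $\tilde\ell_1=O(\log\sigma)$.

Suppose that $P_j=S_j$. For the observations with $X_i^T\alpha>1$, which occur only in the binary case, write $b(\eta)=\eta+b(-\eta)$. The terms linear in $u_j$ then cancel. By \eqref{eq:b}, $\sigma^2h_j(u_j)+u_j^2/2$ converges with all derivatives to $G_{x_j}(u_j)$, after removing a constant. Hence $\sigma^{-2}e_{1j}\to\gamma_1(x_j)$, uniformly in $\delta$.

Suppose that $P_j\ne S_j$. We claim that $\sigma^2w_j\to\infty$ uniformly in $\delta$. Otherwise, along some sequence, \eqref{eq:integer} gives $\hat u_j=\sigma^2(S_j-N_j)+O(1)$. As $\hat u_j=o(\sigma^2)$, eventually $N_j=S_j$, and $\hat u_j=O(1)$. But if $\hat u_j$ is bounded, then eventually $N_j=P_j$, a contradiction. So $e_{1j}=o(\sigma^2)$, by \eqref{eq:e1bound}.

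It follows that $\sigma^{-2}\tilde\ell_2\to\sum_{j:P_j=S_j}\gamma_1(x_j)$, uniformly in $\delta$. On a closed ball about a large multiple of $\iota$, every non-zero $x_j$ exceeds $\frac32e^{3/2}$. The limit is positive on this ball, by \eqref{eq:gamma12}.

(ii) If $w_j\ge1/12$, then \eqref{eq:l1} and \eqref{eq:e1bound} give
\[\tilde\ell_{1j}+e_{1j}\le4-\tfrac12\log(1+\sigma^2/12).\]
If $w_j<1/12$, then $N_j\ne S_j$, since otherwise the cluster would be splittable, with $\alpha=\beta+\hat u_j\iota$ in the binary case. So $|\hat u_j|\ge5\sigma^2/6$ by \eqref{eq:integer}, and
\[\tilde\ell_{1j}+e_{1j}\le-\frac{25\sigma^2}{72}+\frac{\sigma^2}3=-\frac{\sigma^2}{72}.\]
Therefore $\tilde\ell_2\le4d$, and $\tilde\ell_2\to-\infty$ as $\sigma\to\infty$, uniformly in $\beta$.

Finally, for $\sigma\le\bar\sigma$,
\[\tilde\ell_2\le d\bar\sigma^2/3-\min_u\{h(u;\beta)+|u|^2/(2\bar\sigma^2)\}.\]
The function in braces is convex in $(\beta,u)$. As $h\ge0$, any direction in which it never increases has zero $u$-component. There is no such direction if $h(0;\beta)$ has a unique minimizer. So this function has compact level sets, and $\tilde\ell_2\to-\infty$ as $|\beta|\to\infty$, uniformly in $\sigma\le\bar\sigma$. By continuity, the supremum is attained.
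\end{proof}

\section{Proofs for examples}
\label{app:examples}

\begin{proof}[Proof of Proposition \ref{prop:pairs}]
By symmetry, all concordant pairs make the same contribution. Let $-t<0$ be the mode for the pair $(0,0)$, and write
\[p=1-q=\frac1{1+e^t},\quad s=q-p,\quad c=\frac1{2pq}=\frac2{1-s^2},\quad W=qt,\quad\rho=\frac W{1+W}.\]
The equation for the mode is $\sigma^2=t/(2p)$, so $\sigma$ increases with $t$, and we differentiate in $t$. By \eqref{eq:l1} and \eqref{eq:onedim}, a concordant pair contributes
\[2\log q-pt-\frac12\log(1+W)+\frac{3\rho^2}8-\frac{5\rho^3}{12}+\frac{c\rho^2(5\rho-3)}{24}.\]
Let $r=W'/(1+W)=\frac12-s(\rho-\frac12)>0$. Since $\rho'=r(1-\rho)$ and $c'=sc$, the derivative of this contribution is $D=D_1+D_2+D_3-r/2$, where
\[D_1=p(1+W),\quad D_2=\frac{r\rho(1-\rho)}8\{c+(c-2)(5\rho-3)\},\quad D_3=\frac{sc\rho^2(5\rho-3)}{24}.\]
We show that $D>1/12$.

As $t\ge2s$, we have $W\ge s(1+s)$, so $r\le\frac12+s(1-s)/\{2(1+s)\}<0.6$. Next, $D_2\ge0$. Indeed, the term in braces is at least $6-2c$, and if $c>3$ then $s^2>1/3$, so $\rho>2/5$ and that term is at least $2$. Also $D_1'=-psW<0$. If $p\ge1/7$, then $sc<3$ and $\rho^2(3-5\rho)\le4/25$, so $D_3\ge-0.02$. At $p=1/5$, $1/7$ and $1/10$, the increasing function $W(t)$ exceeds $1.1$, $1.535$ and $1.97$ respectively. There are four cases.
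\begin{itemize}
\item If $p\ge1/5$, then $D\ge0.42-0.02-0.3=0.1$.
\item If $1/7\le p\le1/5$, then $r\le1/2$, so $D\ge0.36-0.02-0.25=0.09$.
\item If $1/10\le p\le1/7$, then $\rho>0.605$ and $s\ge5/7$. So $D_3\ge0$, $r\le0.425$ and $D\ge0.297-0.2125=0.0845$.
\item If $p\le1/10$, then $\rho>0.66$ and $s\ge0.8$. So $r\le0.372$ and $D_2+D_3\ge c(1-\rho)(0.0825r+0.0128)$. Since $D_1=p/(1-\rho)$ and $pc\ge1/2$, the inequality of arithmetic and geometric means gives $D\ge(0.165r+0.0256)^{1/2}-r/2$. This is concave in $r$, and exceeds $0.1$ at $r=0$ and at $r=0.372$.
\end{itemize}

A discordant pair has mode zero, and contributes
\[-\log4-\tfrac12\log(1+\sigma^2/2)+\tfrac1{32}(\tfrac12+\sigma^{-2})^{-2}.\]
The last term is increasing, and $d\sigma^2/dt=(1+W)/(2p)$. So the derivative is at least
\[-\frac{1+W}{2(4p+t)}\ge-\frac{1+t}{2\max(2,t)}\ge-\frac34.\]
With at least nine concordant pairs for each discordant pair, the total derivative is positive.
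\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:mult}]
Let $\beta=0$ and $\sigma\to\infty$. In a cluster of zeros, $-\hat u_j=\sigma^2n_jb'(\hat u_j)$. So $\sigma^2w_j\sim-\hat u_j\sim\log\sigma^2$, and $g_2\sim g_3\sim g_4\sim w_j$. It follows that
\[\exp(\tilde\ell_{1j})\sim(\log\sigma^2)^{-1/2},\qquad e_{1j}\sim\frac{\sigma^2}{12\log\sigma^2}.\]
By symmetry, the same holds for a binary cluster of ones.

In any other cluster $\hat u_j$ has a finite limit, so $\sigma\exp(\tilde\ell_{1j})$ has a positive limit. So does $e_{1j}$: its limit is $1/(12S_j)$ in the Poisson case, and $(1-pq)/(12n_jpq)$ in the binary case, where $p=1-q=S_j/n_j$. Hence, for some $c>0$,
\[\check L_2\sim c\,\sigma^{3d_0-d}(\log\sigma)^{-3d_0/2},\]
which proves the first claim.

Now take Poisson responses and any $\beta$. By \eqref{eq:e1bound}, the factor from a cluster of zeros is at most $1+\sigma^2/3$ in absolute value. If $S_j\ge1$, then $\exp\{-h_j(\hat u_j)\}\le1-e^{-w_j}\le\min(1,w_j)$. The factor is then at most
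\[\min(1,w_j)\Big(1+\frac1{3w_j}\Big)\frac{\exp\{-\sigma^2(S_j-w_j)^2/2\}}{(1+\sigma^2w_j)^{1/2}}\le\frac43\max\big\{e^{-\sigma^2/8},(1+\sigma^2/2)^{-1/2}\big\}\]
in absolute value, on treating $w_j<1/2$ and $w_j\ge1/2$ separately. So $|\check L_2|\le C(1+\sigma)^{3d_0-d}$, as required.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:multilevel}]
If some $S_j=0$, let $\sigma_3,\ldots,\sigma_J$ tend to zero and apply Theorem \ref{thm:second}.

Suppose that all $S_j\ge1$. Write $D=\diag(w_j)$ and $K=(D+\Omega)^{-1}$. In the positive definite order, $K\le D^{-1}$, $K\le\Sigma$ and $KDK\le K$. The entries of $K$ are non-negative, because $D+\Omega$ is positive definite with non-positive off-diagonal entries. The third and fourth derivative arrays are diagonal, with entries $w_j$, so
\[e_1=-\frac18\sum_jw_jK_{jj}^2+\frac18\sum_{j,m}w_jK_{jj}K_{jm}K_{mm}w_m+\frac1{12}\sum_{j,m}w_jw_mK_{jm}^3.\]
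Since $K\le D^{-1}$, the sum of the first two terms is not positive. Using $K_{jm}\le(K_{jj}+K_{mm})/2$ in the third,
\[12e_1\le\sum_jw_jK_{jj}(KDK)_{jj}\le\tr K\le S^TKS.\]
The equation for the mode is $S=w+\Omega\hat u$, so $S^TKS\le2\sum_jw_j+2\hat u^T\Omega\hat u$. Combining this with \eqref{eq:l1} gives
\[\tilde\ell_2\le\sum_{i=1}^n\big(y_i\hat\eta_i-\tfrac56e^{\hat\eta_i}\big),\]
and each term on the right is bounded above.
\end{proof}

\section{Proofs for the restricted estimator}
\label{app:restricted}

We use a coupling of Langevin diffusions of the kind familiar from gradient interface models \citep{Funaki1997}. We also use the following inequality \citep{Lovasz1993,Guedon1999}: if $\pi$ is a log-concave probability measure and $A$ is a convex body symmetric about the origin, then
\begin{equation}
\label{eq:dilation}
1-\pi(tA)\le\{1-\pi(A)\}^{(t+1)/2}\qquad(t\ge1).
\end{equation}

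\begin{proof}[Proof of Theorem \ref{thm:remainder}]
Take $c_k\le1$, so that every $w_j\ge1$, and write $D=\diag(w_j)$. Constants in this proof depend only on $k$ and on the orders of the moments and derivatives involved.

\emph{Step 1: a modified integrand.} Fix a smooth function $\tau$ of compact support, with $\tau(x)=x$ on $[-1,1]$. Define $\psi_j$ by $\psi_j(0)=\psi_j'(0)=0$ and
\[\psi_j''(x)=h_j''\{\hat u_j+\tau(x)\}/w_j.\]
By \eqref{eq:b}, $|(\log h_j'')'|\le1$, so $\psi_j''\ge c>0$, and $|\psi_j^{(r)}|\le C$ for each $r\ge2$. For $|s|\le1$, let
\[V_j(s,x)=s^{-2}\psi_j(sx)=x^2\int_0^1(1-z)\psi_j''(zsx)\,dz.\]
The second form covers $s=0$, and shows that
\begin{equation}
\label{eq:V}
|\partial_s^a\partial_x^mV_j(s,x)|\le C\sum_{i=\max(a+2-m,\,0)}^{a+2}|x|^i.
\end{equation}
For $x\in\mathbb{R}^d$, put
\[U_s(x)=\sum_jw_jV_j(s,x_j)+\tfrac12x^T\Omega x,\qquad F(s)=\log\int e^{-U_s(x)}dx,\]
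and let $\pi_s$ be the distribution with density proportional to $e^{-U_s}$.

On $[-1,1]^d$ we have $U_1(x)=g(\hat u+x)-g(\hat u)$. Let $\ell^*=F(1)-g(\hat u)$ be the modified log-integral, and note that $\tilde\ell_1=F(0)-g(\hat u)$. The function $F$ is smooth and even. As $U_s(x)=s^{-2}U_1(sx)$, its Taylor coefficient of order $2l$ is $e_l$. So
\begin{equation}
\label{eq:taylor}
|\ell^*-\tilde\ell_k|\le\sup_{|s|\le1}|F^{(2k)}(s)|/(2k)!.
\end{equation}

\emph{Step 2: a coupling.} Using the same Brownian motion $B$ for every $s$, let $\xi(s,t)$ solve
\[d\xi=-D^{-1}\nabla U_s(\xi)\,dt+2^{1/2}D^{-1/2}dB,\qquad\xi(s,0)=0.\]
The noise is additive and the drift is smooth and Lipschitz, so each path is smooth in $s$. By strong convexity, the law of $\xi(s,t)$ converges to $\pi_s$, with all its moments, as $t\to\infty$.

Say that an $\mathbb{R}^d$-valued process $Y(s,t)$ has \emph{degree} $q$ if, for every $p\ge1$,
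\[\sup_{s,t}E\sum_jw_j|Y_j|^p\le C\sum_jw_j^{1-pq/2}.\]
Since $w_j\ge1$, such a process also has every smaller degree. By H\"older's inequality, with exponents $(q+q')/q$ and $(q+q')/q'$, the coordinatewise product of processes of degrees $q$ and $q'$ has degree $q+q'$.

Suppose that
\begin{equation}
\label{eq:linear}
dY/dt=-\{\Lambda(t)+D^{-1}\Omega\}Y+M,\qquad Y(0)=0,
\end{equation}
where $\Lambda(t)$ is diagonal with entries at least $c$. We claim that if $M$ has degree $q$, then so does $Y$. For any odd non-decreasing function $\varphi$, Condition \ref{cond:M} gives
\[\sum_j\varphi(Y_j)(\Omega Y)_j=\sum_j\Big(\sum_m\Omega_{jm}\Big)Y_j\varphi(Y_j)-\sum_{j<m}\Omega_{jm}(Y_j-Y_m)\{\varphi(Y_j)-\varphi(Y_m)\}\ge0.\]
Take $\varphi(y)=|y|^{p-1}\operatorname{sign}(y)$. By Young's inequality, for almost every $t$,
\[\frac d{dt}\sum_jw_j|Y_j|^p\le-c\sum_jw_j|Y_j|^p+c^{1-p}\sum_jw_j|M_j|^p.\]
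Integrating this inequality and taking expectations proves the claim.

\emph{Step 3: derivatives in $s$.} The process $\xi^0=\xi(0,\cdot)$ is normal, with mean zero and covariance at most $(D+\Omega)^{-1}\le D^{-1}$. So it has degree $1$. The difference $\xi-\xi^0$ satisfies \eqref{eq:linear}, where $\Lambda_{jj}$ is a difference quotient of $\partial_xV_j$, and $M_j=\xi_j^0-\partial_xV_j(s,\xi_j^0)$. Since $|M_j|\le C|\xi_j^0|$, the process $\xi$ has degree $1$.

We show by induction that $\xi^{(r)}=\partial_s^r\xi$ has degree $r+1$. For $r\ge1$, it satisfies \eqref{eq:linear} with $\Lambda_{jj}=\psi_j''(s\xi_j)$, and with $M_j$ a fixed linear combination of terms
\[(\partial_s^a\partial_x^{m+1}V_j)(s,\xi_j)\prod_{i=1}^m\xi_j^{(r_i)},\qquad1\le r_i<r,\quad a+\sum_ir_i=r.\]
By \eqref{eq:V} and the induction hypothesis, each term has degree $(a+1-m)+\sum_i(r_i+1)=r+1$. Step 2 completes the induction.

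The same count shows that the derivative of order $2k-1$ of $s\mapsto(\partial_sV_j)\{s,\xi_j(s,t)\}$ has degree $2k+2$. Take $p=1$. Then all divided differences of order $2k-1$ of
\[s\mapsto-E\sum_jw_j(\partial_sV_j)\{s,\xi_j(s,t)\}\]
are at most $C\Delta_k$ in absolute value, uniformly in $t$. As $t\to\infty$, this function converges pointwise to $F'(s)$. So $|F^{(2k)}|\le C\Delta_k$, and \eqref{eq:taylor} gives $|\ell^*-\tilde\ell_k|\le C\Delta_k$.

\emph{Step 4: removing the modification.} Let $A=[-\frac12,\frac12]^d$. Since $\xi$ has degree $1$ and $w_j\ge1$, Markov's inequality with $p=2k+2$ gives $\varepsilon=1-\pi_1(A)\le C\Delta_k$. Choose $c_k$ so that $\varepsilon\le1/4$.

Let $\pi$ be the distribution with density proportional to $\exp\{-g(\hat u+x)\}$, and write $a=\pi(A)$. The densities of $\pi$ and $\pi_1$ are proportional on $2A$, so $\pi(2A)\le a/(1-\varepsilon)$. On the other hand, \eqref{eq:dilation} gives
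\[\pi(2A)\ge1-(1-a)^{3/2}\ge a\{1+(1-a)/2\}.\]
So $1-a\le2\varepsilon/(1-\varepsilon)\le3\varepsilon$. Finally, $\ell-\ell^*=\log\pi_1(A)-\log\pi(A)$, which is therefore at most $C\Delta_k$ in absolute value.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:efficient}]
We first show that $\sup_{\mathcal K}\Delta_k=O_p(\rho_n)$. Let $u^0$ be the true random effects, $N=\min_jn_j$ and $M=\max_j|u_j^0|$. Then $N\to\infty$, and $M=O_p\{(\log N)^{1/2}\}$ because $d\le N^{1/\kappa}$.

Write $\mu_j(u)=\sum_{i\in j}b'(X_i^T\beta+u)$. Let $\lambda_j(x)=\log(x/n_j)$ in the Poisson case, and $\lambda_j(x)=\log\{x/(n_j-x)\}$ in the binary case. Since the covariates are bounded,
\begin{equation}
\label{eq:link}
|\lambda_j\{\mu_j(u)\}-u|\le C
\end{equation}
for all $u$ and $j$, uniformly on $\mathcal K$ and at the true parameter.

The following statements hold with probability tending to one, for all $j$ and all $\theta\in\mathcal K$. Given $u^0$, the mean of $S_j$ is at least $cNe^{-M}\ge N^{1/2}$, and in the binary case so is the mean of $n_j-S_j$. By Chernoff's inequality and a union bound, all these counts lie within a factor of two of their conditional means. So $|\lambda_j(S_j)-u_j^0|\le C$.

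The mode satisfies
\[\mu_j(\hat u_j)+(\Omega\hat u)_j=S_j.\]
At an index which maximizes $|\hat u_j|$, Condition \ref{cond:M} gives $\hat u_j(\Omega\hat u)_j\ge0$. By \eqref{eq:link}, $|\hat u_j|\le|\lambda_j(S_j)|+C$ at this index, so $\max_j|\hat u_j|\le M+C$. Since $\Sigma\ge\sigma_2^2I$, we have $\sum_m|\Omega_{jm}|\le2\Omega_{jj}\le2\sigma_2^{-2}$. Hence $|\mu_j(\hat u_j)-S_j|\le C(M+1)$, which is negligible compared with $N^{1/2}$. Using \eqref{eq:link} again gives $|\hat u_j-u_j^0|\le C$, so $w_j\ge c\,n_j\exp(-|u_j^0|)$. Therefore
\[\sup_{\mathcal K}\Delta_k\le C\sum_jn_j^{-k}\exp(k|u_j^0|),\]
and the right-hand side has expectation $O(\rho_n)$.

The first claim now follows from Theorem \ref{thm:remainder}. Also $\mathcal K\subseteq\Theta_n$, and so $\hat\theta\in\Theta_n$, with probability tending to one. For large $n$, Theorem \ref{thm:remainder} gives $|\tilde\ell_k-\ell|\le C_k\rho_n^{1/2}$ throughout $\Theta_n$. So
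\[0\le\ell(\hat\theta)-\ell(\tilde\theta)\le2C_k\rho_n^{1/2}+o_p(1)=o_p(1).\qedhere\]
\end{proof}
\end{appendices}

\end{document}
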